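# The Hidden Memory of Safe Action Repetition under Brownian Observation Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe Action Repetition (SAR) holds an action until the observation leaves an $\ell_1$ ball whose radius the policy chooses. Its policies see only the present observation, and its authors left partial observability as a direction for improvement. We determine how far SAR can go when the $d$-dimensional observation is driven by standard Brownian noise and is checked every $\delta$ time units. For discounted diffusion control with bounded Lipschitz coefficients, we prove that the best return of memoryless SAR converges, as $\delta\to0$, to the best return of any history-dependent policy. The reason is that the radius can write a message into the next observation. We then find the exact order of this memory. If a cue is shown once, at a uniformly random initial observation, the number of cues that SAR can recall with a fixed small loss is $\Theta(\delta^{-1/2^{d+1}})$. The converse covers all measurable randomized SAR policies. On the same task with $d\ge2$, Euclidean safe regions and clock-based repetition recall only a bounded number of cues, however small $\delta$ is.

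## 1 Introduction

Reinforcement learning in continuous time requires a discretization time scale $\delta$, and standard algorithms can degrade as $\delta\to0$ [2]. Action repetition separates the rate of decisions from $\delta$. FiGAR [3] lets the policy choose how long an action lasts. Park, Kim and Kim [1] introduced SAR, whose policy instead chooses a ball around the current state and decides again when the state leaves it.

The argument for SAR in [1] assumes full observability. For other environments, the authors suggest a variant, $\lambda$-SAR, that adds elapsed time to the stopping rule, and they leave further improvement open. They use $\ell_1$ balls and compare them with Euclidean balls in an ablation.

One would expect a permanent loss under partial observability, since memoryless policies can be far from optimal [7]. We show that with Brownian observation noise this loss vanishes as $\delta\to0$. At a decision, the observation lies just beyond a facet of the previous safe region. Its coordinate normal to that facet was therefore set by the previous radius, up to an error of order $\sqrt\delta$. The policy can store information in the digits of that coordinate, even if its actions have no effect on the observation. It does not know which of the $2^d$ facets will be hit, so one radius must carry the message for all of them.

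We make three contributions.

- **Optimality in the limit.** For partially observed diffusions with standard Brownian observation noise and bounded Lipschitz coefficients, memoryless $\ell_1$-SAR approaches the optimal history-dependent return (Theorem 1).
- **A sharp limit at each $\delta$.** With a uniform initial observation and a cue shown once, $\ell_1$-SAR can recall of order $\delta^{-1/2^{d+1}}$ cues with a fixed small loss, and no more (Theorem 2).
- **A separation between norms.** For $d\ge2$, Euclidean SAR, its $\lambda$ variant and the continuous-time version of FiGAR (FiGAR-C) recall only $O(1)$ cues on that task (Proposition 4).

These results concern what the policy classes can represent. We do not claim that policy gradient methods find the policies we construct.

## 2 Related Work

**Action repetition.** Metelli et al. [4] bound the loss from repeating actions a fixed number of times. Jia et al. [5] study the accuracy of discretely sampled policies in diffusions, and Zhong [6] identifies the leading cost of holding actions in jump control. These works measure the error that holding introduces. We know of no earlier result on the memory that SAR gains from it.

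**Memory and signalling.** A reactive agent can be given external memory [8], and options can simulate finite-state controllers when the previous option restricts the next [9]. SAR has neither device. Signalling through the state goes back to Witsenhausen [10], and hiding information in the low-order digits of a control appears in Sandell and Athans [11]. Triggering times are also known to carry information [12]. Our policy sees no times and no past actions, and it need not influence the observed path.

**Sets containing a sphere around every point.** The closest mathematical work is by Keleti, Nagy and Shmerkin [13]. They show that the least box dimension of a planar set containing an axis-parallel square boundary around every point of the unit square is $7/4$. Thornton [14] treats skeletons of cubes and vertices of cross-polytopes, and Chang et al. [15] study Hausdorff dimension for general polytopes. We take from [13] the idea of giving each facet its own digits of the radius. Our Lemma 3 recovers their exponent when $d=2$ and handles the $2^d$ facets of the $\ell_1$ ball in every dimension. Our Euclidean bound is an application of the spherical maximal theorem of Stein [16] and Bourgain [17].

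## 3 Preliminaries

**Environments.** The agent observes $s_t\in\mathbb R^d$, $d\ge1$. It does not observe a second finite-dimensional state $z_t$. The dynamics are
$$
ds_t=b(s_t,z_t,a_t)\,dt+dW_t,\qquad dz_t=F(s_t,z_t,a_t)\,dt+\Sigma(s_t,z_t,a_t)\,dB_t,
$$
where $W$ and $B$ are independent standard Brownian motions. Actions lie in a compact subset $\mathcal A$ of a Euclidean space. The functions $b,F,\Sigma$ are bounded and Lipschitz, and the reward $r(s,z,a)$ is bounded and continuous. Rewards are not observed.

At time $0$ only, the agent also sees a *cue* $\xi$ from a finite set. The cue may be blank, which covers environments without one. The law of $(s_0,z_0,\xi)$ is arbitrary.

We use the standard reference-measure formulation [18]. Under $\mathbb P$, the processes $s-s_0$ and $B$ are independent Brownian motions, independent of $(s_0,z_0,\xi)$. An *admissible* action process is progressively measurable with respect to $\xi$, the history of $s$ and an independent random seed. For $\gamma\in(0,1)$, its normalized return is
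$$
J=\ln(1/\gamma)\,\mathbb E\int_0^\infty\gamma^t\Lambda_t\,r(s_t,z_t,a_t)\,dt,\qquad
\Lambda_t=\exp\Big(\int_0^t b\cdot ds_u-\tfrac12\int_0^t|b|^2du\Big).
$$
Let $J^*$ be the supremum over admissible processes. All probabilities below refer to $\mathbb P$.

**SAR.** Let $1/\delta$ be a positive integer. The first decision is at time $0$. At a decision time $\tau$, the policy outputs an action and a radius $\rho\in(0,1]$. It holds the action until the first time $\tau+i\delta$ with
$$\|s_{\tau+i\delta}-s_\tau\|_1>\rho,$$
or until $\tau+1$ if that is earlier. This is the rule of [1] with a fixed state normalization, and with the caps on radius and duration set to $1$.

An *$\ell_1$-SAR policy* is a Borel kernel whose only inputs are $s_\tau$ and the displayed cue, which is blank after time $0$. In particular, it sees no clock and no previous state, radius or action. Let $J_\delta^{\rm SAR}$ be the supremum of the returns of these policies.

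Throughout, $m=2^d$, and $v_1,\dots,v_m$ enumerate $\{-1,1\}^d$. Thus $\|y\|_1=\max_jv_j\cdot y$.

## 4 The Memory of Safe Action Repetition

We first show that $\ell_1$-SAR becomes optimal as $\delta\to0$ (Section 4.1). We then measure its memory at a given $\delta$ (Section 4.2) and compare it with other stopping rules (Section 4.3).

### 4.1 SAR with Infinitesimal Time Scale

**Theorem 1.** *In every environment of Section 3, and for every $\gamma\in(0,1)$,*
$$\lim_{\delta\to0}J^{\rm SAR}_\delta=J^*.$$
*Deterministic policies suffice.*

The proof is in Appendices A and B. Suppose that a repetition starts at $x$ with radius $\rho$ and ends at $y$, beyond facet $j$. Then
$$v_j\cdot y=v_j\cdot x+\rho+O(\sqrt\delta).$$
The radius has about $m$ usable digits in base $q\approx\delta^{-1/(2m)}$. We choose its $j$-th digit so that the $j$-th digit of $v_j\cdot x+\rho$ is a codeword for the message. If codewords are sparse, the policy can inspect all $m$ numbers $v_j\cdot y$ and will usually find only the intended one. The message holds a decision counter, which acts as a clock, and a quantized history.

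### 4.2 The Size of the Memory

Consider the following environment, which we call *Recall*$(M)$. The cue $\xi$ is uniform on $\{1,\dots,M\}$, and the hidden state equals $\xi$ forever. The observation has no drift, and $s_0$ is uniform on $[0,1)^d$ and independent of $\xi$. Actions lie in $\{1,\dots,M\}$, and the reward is $\mathbf 1\{a_t=\xi\}$. Clearly $J^*=1$.

**Theorem 2.** *Fix $d\ge1$ and $\gamma,\eta\in(0,1)$. There are positive constants $c(d,\gamma,\eta)$ and $C(d,\eta)$ such that the following hold in Recall$(M)$ for every $\delta$.*

*(a) If $M\le c\,\delta^{-1/2^{d+1}}$, some deterministic $\ell_1$-SAR policy has $J\ge1-\eta$.*

*(b) If $k\in\{1,\dots,2^d\}$ and $M\ge C\,\delta^{-1/(2k)}$, every $\ell_1$-SAR policy has*
$$J\le1-\gamma+\gamma\,\frac{k-1}{2^d}+\eta.$$

With $k=2^d$, part (b) gives $J\le1-\gamma2^{-d}+\eta$. Hence, for any fixed positive loss below $\gamma2^{-d}$, the largest number of cues that SAR can recall is
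$$\Theta\big(\delta^{-1/2^{d+1}}\big).$$
Equivalently, it stores $2^{-(d+1)}\log_2(1/\delta)+O(1)$ bits. With $k=1$, the loss is at least $\gamma-\eta$, so the convergence in Theorem 1 is not uniform over environments. Although a safe region is defined without reference to $\delta$, the best return of SAR can depend strongly on $\delta$.

The proof is in Appendix C. Part (b) rests on the next inequality, which shows that no code does much better than dividing the digits among the facets.

**Lemma 3.** *Let $S$ be a nonempty subset of a product of $d$ integer intervals, each with $n$ elements. Let $A_v\subset\mathbb Z$ be finite for each $v\in\{-1,1\}^d$. Suppose that every $X\in S$ has an integer $P(X)$ with $P(X)+v\cdot X\in A_v$ for all $v$. Then*
$$\prod_v\frac{|A_v|}{n}\ \ge\ \frac1n\Big(\frac{|S|}{n^d}\Big)^{m/2}.$$

### 4.3 Euclidean Safe Regions and Clocks

Call a repetition scheme *round* if, given the policy's output, the holding time lies in $\{\delta,2\delta,\dots,1\}$ and is a rotation-invariant stopping time of the displacement path. Policies have the same inputs as before. Euclidean SAR, Euclidean $\lambda$-SAR, FiGAR-C and deciding at every step are all round.

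**Proposition 4.** *Let $d\ge2$ and $0<\kappa<(d-1)/d$. In Recall$(M)$, every policy of a round scheme satisfies, for every $\delta$,*
$$J\le1-\gamma+C(d,\kappa)M^{-\kappa}.$$

The proof is in Appendix D. Taking $\gamma$ near $1$ and $M$ large gives a fixed environment in which Euclidean SAR has return near $0$ at every $\delta$, while the best return of $\ell_1$-SAR tends to $1$.

## 5 Conclusion

Under Brownian observation noise, the $\ell_1$ stopping rule gives a memoryless policy enough memory to become optimal as $\delta\to0$. On the recall task we found the size of this memory to within a bounded number of bits.

**Limitations and future directions.** Our policies vary on fine spatial scales and need precise radii, and the exponent $2^{-(d+1)}$ is very small in high dimension. The results therefore do not explain the MuJoCo ablation in [1]. Theorem 2(b) uses the facts that the cue is shown once and that the initial observation is random. We do not determine the exponent when the agent has longer to write. Degenerate noise and other shapes of safe region also remain open.

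## A Simulating a Controller with Memory

In this appendix, $c$ and $C$ are positive constants that depend only on $d$.

### A.1 A Single Repetition

Start a repetition at $x$ with radius $\rho$. Let $\tau^\circ$ be the first grid time outside the safe region, let $\tau=\min(\tau^\circ,1)$, and let $y=s_\tau$.

If $\tau^\circ>1$, there is a *timeout*. Otherwise there is an *exit through $v$*, where $v$ is the sign vector of $y-x$. The exit is *$L$-clean* if $\|y-x\|_1\le\rho+L\sqrt\delta$. By reflection symmetry, an exit through any given $v$ has probability at most $1/m$.

**Lemma 5.**

*(i) An exit that is not $L$-clean has probability at most $me^{-L^2/(2d)}$.*

*(ii) Restricted to the event of an exit, the law of $y$ has density at most $C\delta^{-1/2}\max(\rho,\sqrt\delta)^{1-d}$.*

*(iii) If $\sqrt\delta\le h\le1/2$ and $\rho\in[h,2h]$, then $\mathbb P(\tau\ge h^2)\ge c$ and $\mathbb P(\tau^\circ>t)\le Ce^{-ct/h^2}$.*

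*Proof.* Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function.

(i) Condition on the displacement $u$ before a step, where $\|u\|_1\le\rho$. Let $G\sim\mathcal N(0,\delta I)$ be the next increment. For $a,t\ge0$ we have $\bar\Phi(a+t)\le e^{-t^2/2}\bar\Phi(a)$. Hence, for each $v$,
$$
\mathbb P\big(v\cdot(u+G)>\rho+L\sqrt\delta\big)\le e^{-L^2/(2d)}\,\mathbb P\big(\|u+G\|_1>\rho\big).
$$
Sum over $v$ and over the steps. The events of exiting at different steps are disjoint.

(ii) Fix $v$. Put $Y_i=v\cdot(s_{i\delta}-x)/\sqrt d$ and $T=\min\{i:Y_i>\rho/\sqrt d\}$. An exit through $v$ at step $i$ implies $T=i$, so it suffices to bound the density of $s_{T\delta}$.

On $\{T\ge i\}$, let $D=(\rho/\sqrt d-Y_{i-1})/\sqrt\delta\ge0$. The density of $Y_i$ on $\{T=i\}$ is at most
$$
\delta^{-1/2}\,\mathbb E[\varphi(D);T\ge i]\le C\delta^{-1/2}\,\mathbb E[\bar\Phi(D/\sqrt2);T\ge i]\le C\delta^{-1/2}\,\mathbb P(T\in\{i,i+1\}).
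$$
The last step holds because $\bar\Phi(D/\sqrt2)$ is the conditional probability that $Y_{i+1}>\rho/\sqrt d$.

The component of $s_{i\delta}$ orthogonal to $v$ is independent of $Y$ and has density at most $(i\delta)^{-(d-1)/2}$. Summing over $i$ bounds the density of $s_{T\delta}$ by
$$C\delta^{-1/2}\,\mathbb E\big[(T\delta)^{-(d-1)/2}\big].$$
Now $T\delta\ge\delta$. Also $T\delta$ is at least the continuous passage time, which has the law of $\rho^2/(dZ^2)$ for a standard normal $Z$. These two bounds give (ii).

(iii) By scaling, the path stays within $\ell_1$ distance $h$ of $x$ until time $h^2$ with probability at least $c$. For the tail, cut time into blocks whose common length is a multiple of $\delta$ in $[h^2,2h^2]$. Independently for each block, its increment has $\ell_1$ norm above $4h$ with probability at least $c$. Such an increment forces an exit. ∎

### A.2 Writing with the Radius

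An *$(N,K)$-controller* has $K$ memory values, among them the cues and the blank. It starts with memory $w_0=\xi$. At decision $n<N$, with observation $x_n$, it plays $\alpha_n(w_n,x_n)$ and sets $w_{n+1}=\psi_n(w_n,x_n)$. The maps $\alpha_n$ and $\psi_n$ are Borel.

Given $0<h\le1/2$ and $L\ge1$, define
$$
q=\Big(\frac{h}{2L\sqrt\delta}\Big)^{1/m},\qquad p_j=\frac h2\,q^{1-j}\quad(1\le j\le m).
$$
Assume $q\ge2$, which implies $\sqrt\delta\le h$. An *ideal run* of the controller uses the SAR stopping rule with radius $h+U_1+\dots+U_m\in[h,2h]$. At each decision, the $U_j$ are uniform on $[0,p_j)$, independent of each other and of the past. The decision times $\tau_n$ of an ideal run have i.i.d. increments, whose law does not depend on the controller.

**Lemma 6.** *For every $(N,K)$-controller there is a deterministic $\ell_1$-SAR policy $\pi_\theta$, indexed by a random table $\theta$ independent of the environment, with the following property. Its actions agree with those of an ideal run on $[0,\tau_N)$, except with probability at most*
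$$
CN\big(e^{-c/h^2}+e^{-L^2/(2d)}+NKL/q\big).\tag{1}
$$

*Proof.* **The code.** For $1\le n\le N$, each memory value $w$ and each $j\le m$, draw $\theta_{n,w,j}$ independently and uniformly from $[0,p_j)$. Define
$$
E_{n,w}=\bigcup_{j=1}^m\big\{y:\ v_j\cdot y\in\theta_{n,w,j}+p_j\mathbb Z+[0,3p_j/q]\big\}.
$$
To *aim* from $x$ at $E_{n,w}$, choose successively the unique $U_j\in[0,p_j)$ such that
$$
v_j\cdot x+h+U_1+\dots+U_j\equiv\theta_{n,w,j}\pmod{p_j},\tag{2}
$$
and use the radius $\rho=h+\sum_jU_j$.

Suppose the repetition ends in an $L$-clean exit through $v_j$ at $y$. Then $v_j\cdot y$ exceeds the left side of (2) by a nonnegative amount that is at most
$$\sum_{i>j}p_i+L\sqrt\delta\le 2p_j/q+p_m/q\le3p_j/q.$$
Hence $y\in E_{n,w}$.

**The policy.** If the cue is blank and $x$ lies in exactly one set $E_{n,w}$, the policy decodes $(n,w)$. Otherwise it takes $n=0$ and lets $w$ be the displayed cue. If $n<N$, it plays $\alpha_n(w,x)$ and aims at $E_{n+1,\psi_n(w,x)}$. If $n=N$, it gives a fixed output.

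**The coupling.** On the same observation path, run the controller with its true counter and memory, aiming at $E_{n+1,w_{n+1}}$ at decision $n$. The history up to that decision, including $w_{n+1}$, uses only table entries with first index at most $n$. Condition on this history and on all entries other than $\theta_{n+1,w_{n+1},\cdot}$. Those $m$ entries remain independent and uniform, and by (2) so are the $U_j$. This is therefore an ideal run.

Under the same conditioning, all other code sets are fixed, and $\rho$ has density at most $1/p_1=2/h$. An $L$-clean exit at $y$ requires $\rho$ to lie in an interval of length $L\sqrt\delta$ determined by $y$. By Lemma 5(ii), the landing point of such an exit has density at most
$$C\delta^{-1/2}h^{1-d}\cdot\frac{2L\sqrt\delta}{h}\le CLh^{-d}.$$
It lies within $\ell_1$ distance $3h$ of $x_n$. Since $p_j\le h$, each code set meets this ball in volume at most $Ch^d/q$. An $L$-clean exit into any wrong code set thus has probability at most $CNKL/q$.

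The initial observation lies in some code set with probability at most $3mNK/q$. Lemma 5 bounds the probabilities of timeouts and of exits that are not $L$-clean. If none of these events occurs, induction on $n$ shows that $\pi_\theta$ decodes correctly at every decision. A union bound gives (1). ∎

## B Proof of Theorem 1

Every SAR policy generates an admissible process, so $J^{\rm SAR}_\delta\le J^*$. For the other direction, conditioning on the seed shows that $J^*$ is a supremum over processes without randomization. We approximate these in the norm
$$\|a\|^2=\mathbb E\int_0^\infty\gamma^t|a_t|^2dt.$$

**Step 1: the return is continuous.** Suppose $\|a^{(n)}-a\|\to0$. The Lipschitz assumptions, Doob's inequality and Gronwall's lemma give $\mathbb E\sup_{t\le T}|z^{(n)}_t-z_t|^2\to0$ for each $T$. The Itô isometry then gives $\Lambda_t^{(n)}\to\Lambda_t$ in probability. These variables are nonnegative with mean $1$, so they converge in $L^1$. Since $r$ is bounded and continuous, dominated convergence gives $J(a^{(n)})\to J(a)$.

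**Step 2: finite descriptions are dense.** Take a grid $0=t_0<\dots<t_I$. Partition $\mathbb R^d$ into finitely many dyadic cubes and the complement of their union, and write $[x]$ for the cell containing $x$. Call an $\mathcal A$-valued process *finite* if it equals a fixed action from time $t_I$ on and
$$a_t=f_i(\xi,[s_{t_0}],\dots,[s_{t_i}])\qquad\text{for }t_i\le t<t_{i+1}.$$

Adapted step processes on dyadic time grids are dense. By martingale convergence, each of their values is an $L^2$ limit of its conditional expectations given $\xi$ and finitely many past cells, as the grid and the partition are refined. Replacing a value by a nearest point of $\mathcal A$ at most doubles its distance from the target. So finite processes are dense, and it remains to approximate a given finite process $a$.

**Step 3: counting decisions measures time.** For small $h$, put $N=\lceil h^{-3}\rceil$ and $L=1/h$. Let $K$ count the lists consisting of a cue or blank followed by at most $I$ cells. Choose $\delta(h)>0$ so that $q\ge2$ and $N^2KL/q\le h$ whenever $\delta\le\delta(h)$. All limits below are as $h\to0$, uniformly over these $\delta$. In particular, (1) tends to $0$.

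By Lemma 5(iii), the holding times of an ideal run have mean $\mu\in[ch^2,Ch^2]$ and second moment at most $Ch^4$. Put $n_i=\lceil t_i/\mu\rceil$. For small $h$, these integers are distinct and less than $N$. Chebyshev's inequality gives $\tau_{n_i}\to t_i$ and $\tau_N\to\infty$ in probability.

Define a controller as follows. At decision $n_i$, $i<I$, it appends the current cell to its list. It plays $f_i$ of that list until decision $n_{i+1}$. From decision $n_I$ on, it plays the fixed final action.

We have $\tau_{n_0}=0$. For $i\ge1$, the point $s_{t_i}$ is almost surely interior to its cell. By continuity of paths, $[s_{\tau_{n_i}}]=[s_{t_i}]$ for all $i$ with probability tending to $1$.

Together with Lemma 6 and the boundedness of $\mathcal A$, this shows that the action process $a^\theta$ of $\pi_\theta$ satisfies $\mathbb E_\theta\|a^\theta-a\|^2\to0$. For each $h$ and $\delta\le\delta(h)$, fix a table that does at least as well as the average. Step 1 gives $\liminf_{\delta\to0}J_\delta^{\rm SAR}\ge J(a)$, using deterministic policies only. Step 2 completes the proof. ∎

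## C Proof of Theorem 2

### C.1 Part (a)

Use the controller that keeps $\xi$ and plays it, so that $K=M+1$. Put $N=\lceil h^{-3}\rceil$ and $L=1/h$. Lemma 5(iii) gives
$$\mathbb E\gamma^{\tau_N}\le\big(1-c(1-\gamma^{h^2})\big)^N,$$
which tends to $0$ with $h$. Fix $h=h(d,\gamma,\eta)$ so that this bound is at most $\eta/3$ and the first two terms of (1) sum to at most $\eta/3$.

Now $q$ is a fixed multiple of $\delta^{-1/(2m)}$. If $1\le M\le c(d,\gamma,\eta)\,\delta^{-1/(2m)}$ with a small enough constant, then $q\ge2$ and the last term of (1) is at most $\eta/3$.

When the simulation succeeds, the normalized return is at least $1-\gamma^{\tau_N}$. Hence $\mathbb E_\theta J(\pi_\theta)\ge1-\eta$, and some table attains this bound. ∎

### C.2 Proof of Lemma 3

Let $X$ be uniform on $S$, let $P=P(X)$, and write $\mathsf H$ for Shannon entropy. For $0\le i\le d$ and signs $u=(u_{i+1},\dots,u_d)$, define
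$$
Y_{i,u}=P+\sum_{j>i}u_jX_j,\qquad D_i=\sum_u\big(\log n-\mathsf H(Y_{i,u}\mid X_{\le i})\big).
$$
By hypothesis, $D_0\ge\sum_v\log(n/|A_v|)$. Since $P$ is a function of $X$, we have $D_d=\log n$.

For $i\ge1$, the two variables $Y_{i-1,(\pm1,u)}=Y_{i,u}\pm X_i$ together determine $X_i$ and $Y_{i,u}$. Subadditivity and the chain rule give
$$
\sum_{\pm}\mathsf H(Y_{i-1,(\pm1,u)}\mid X_{<i})\ \ge\ \mathsf H(X_i\mid X_{<i})+\mathsf H(Y_{i,u}\mid X_{\le i}).
$$
Put $e_i=\log n-\mathsf H(X_i\mid X_{<i})\ge0$. Summing over $u$ yields $D_{i-1}\le D_i+2^{d-i}e_i$. Since $\sum_ie_i=\log(n^d/|S|)$ and $2^{d-i}\le m/2$,
$$\sum_v\log\frac n{|A_v|}\le\log n+\frac m2\log\frac{n^d}{|S|}.$$
This is the claim. ∎

### C.3 Part (b)

Constants now depend on $d$ and $\eta$.

**Step 1: reduction to the first repetition.** Fix a policy. Let $g_i(y)$ be the expected normalized discounted time for which it plays $i$, when it starts at $y$ with a blank cue. These functions are nonnegative and Borel, and $\sum_ig_i=1$. Let $\tau\le1$ be the first holding time. By the strong Markov property,
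$$
J\le\mathbb E\big[1-\gamma^\tau+\gamma^\tau g_\xi(s_\tau)\big]\le1-\gamma+\gamma\,\mathbb Eg_\xi(s_\tau).\tag{3}
$$

Choose an integer $L\ge1$ with $me^{-L^2/(2d)}\le\eta/4$. Given a cue $i$, a start $x$ and a radius $\rho$, call $v$ *useful* if
$$
\mathbb E_{x,\rho}\big[g_i(s_\tau);\ L\text{-clean exit through }v\big]>\frac{\eta}{4m}.
$$
Call $x$ *exceptional for $i$* if some radius makes at least $k$ sign vectors useful. We will cover the exceptional points by Borel sets whose measure, averaged over $i$, is at most $\eta/4$.

This suffices, because the other contributions to $\mathbb Eg_\xi(s_\tau)$ are bounded as follows.

- From a nonexceptional point, $L$-clean exits contribute at most $(k-1)/m+\eta/4$, whatever the law of the radius.
- Other exits contribute at most $\eta/4$, by Lemma 5(i).
- Timeouts contribute at most $\mathbb Eg_\xi(s_1)=1/M$, because the observation at time $1$ is independent of $\xi$.

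For $M\ge4/\eta$, the total is at most $(k-1)/m+\eta$, and (3) gives the theorem.

**Step 2: localization.** Fix $i$. Let $\varepsilon$ be the power of two with $\sqrt\delta\le\varepsilon<2\sqrt\delta$. Assign to each radius $\rho$ the *scale* $R$, the least power of two with $R\ge\max(\rho,\varepsilon)$. Then $\varepsilon\le R\le1$ and $\max(\rho,\sqrt\delta)\ge R/4$.

For a dyadic cube $Q\subset[0,1)^d$ of side $R$, let $Q^*$ be the concentric closed cube of side $(2L+3)R$. It contains the landing point of every $L$-clean exit from $Q$ at scale $R$. All such cubes lie in $\Omega=[-L-1,L+2]^d$.

Let $\beta>0$ be a parameter. Call $Q$ *dense* if $\int_{Q^*}g_i>\beta|Q^*|$. By the weak $(1,1)$ inequality for the Hardy–Littlewood maximal function, the union of the dense cubes of all scales has measure at most
$$C\beta^{-1}\int_\Omega g_i.\tag{4}$$

**Step 3: counting in the other cubes.** Fix a cube $Q$ of side $R$ that is not dense, and put $n=R/\varepsilon$. For each $v$, cut $Q^*$ into the slabs $\{l\varepsilon\le v\cdot y<(l+1)\varepsilon\}$, $l\in\mathbb Z$.

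Take $x\in Q$ and a radius $\rho$ of scale $R$. Put $X=\lfloor x/\varepsilon\rfloor$, coordinatewise, and $P=\lfloor\rho/\varepsilon\rfloor$. An $L$-clean exit through $v$ satisfies
$$v\cdot x+\rho<v\cdot y\le v\cdot x+\rho+L\varepsilon.$$
It therefore lands in a slab with $|l-(P+v\cdot X)|\le L+d+1$. By Lemma 5(ii), its density is at most $C\varepsilon^{-1}R^{1-d}$. If $v$ is useful, the integral of $g_i$ over one of these slabs must be at least $c\,\varepsilon R^{d-1}$. Call such a slab *heavy*.

Since $Q$ is not dense, there are at most $C\beta n$ heavy slabs for each $v$. Let $A'_v$ be the set of integers within $L+d+1$ of the index of a heavy slab. Then $|A'_v|\le C\beta n$, and $P+v\cdot X\in A'_v$ whenever $v$ is useful.

Fix a set $V$ of $k$ sign vectors. Let $S$ be the set of all $X$ that arise from a point $x\in Q$ and a radius of scale $R$ making every $v\in V$ useful. For each $X\in S$, select one corresponding $P$.

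If $S$ is nonempty, apply Lemma 3. For $v\in V$, take $A_v=A'_v$. For $v\notin V$, take all possible values of $P+v\cdot X$, of which there are at most $(d+2)n$. The lemma gives
$$\frac{|S|}{n^d}\le C(n\beta^k)^{2/m}.$$
Summing over $V$, the points of $Q$ that are exceptional at scale $R$ are covered by $\varepsilon$-cells of total measure at most $C(n\beta^k)^{2/m}|Q|$.

**Step 4: summation.** Sum over the cubes of each scale, and then over $n=1,2,4,\dots,1/\varepsilon$. The sum over $n$ is geometric. Add (4) and average over $i$, using $\sum_i\int_\Omega g_i=|\Omega|$. The average measure of the covering sets is at most
$$
\frac{C}{\beta M}+C\Big(\frac{\beta^k}{\varepsilon}\Big)^{2/m}.
$$
Take $\beta=c_1\varepsilon^{1/k}$, with $c_1\in(0,1)$ small enough that $Cc_1^{2/m}\le\eta/8$. The second term is then at most $\eta/8$. So is the first, once $M\ge C(d,\eta)\,\delta^{-1/(2k)}$. This gives the cover required in Step 1. ∎

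## D Proof of Proposition 4

For $f\ge0$, let $\mathcal Mf(x)$ be the supremum of the averages of $f$ over Euclidean spheres centered at $x$. The spherical maximal theorem ([16] for $d\ge3$, [17] for $d=2$) states that
$$\|\mathcal Mf\|_{L^p(\mathbb R^d)}\le C(d,p)\,\|f\|_{L^p(\mathbb R^d)}\qquad\text{for }p>\frac d{d-1}.$$
It extends from continuous compactly supported functions to nonnegative Borel functions, by monotone limits and lower semicontinuous majorants.

Choose $p$ with $\kappa<1/p<(d-1)/d$, and define $g_i$ as in Appendix C.3. Inequality (3) holds for round schemes too. Given the start, the cue and the policy's output, the displacement $s_\tau-s_0$ is almost surely nonzero and has a rotation-invariant law. It is therefore a mixture of uniform laws on spheres.

Put $R=1+\ln M$, and let $\Omega$ be the Euclidean ball of radius $R+\sqrt d$ about the origin. Since $\tau\le1$, the probability that $s_\tau\notin\Omega$ is at most $Ce^{-cR^2}\le C'/M$. Hölder's inequality on the unit cube and the maximal theorem give
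$$
\mathbb Eg_\xi(s_\tau)\le\frac{C'}M+\frac1M\sum_{i=1}^M\int_{[0,1)^d}\mathcal M(g_i\mathbf 1_\Omega)
\le\frac{C'}M+\frac CM\sum_{i=1}^M\|g_i\mathbf 1_\Omega\|_p.
$$
Since $\sum_ig_i^p\le1$, Jensen's inequality bounds the last term by $C(|\Omega|/M)^{1/p}$. As $|\Omega|\le CR^d$ and $1/p>\kappa$, the right side is at most $C(d,\kappa)M^{-\kappa}$. Substituting into (3) completes the proof. ∎
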